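# A SHORT PROOF OF THE FUNCTIONAL LAW OF THE ITERATED LOGARITHM FOR LOCAL EMPIRICAL PROCESSES INDEXED BY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Deheuvels–Mason functional law of the iterated logarithm for the local uniform empirical process. As in their theorem, the index class is a countably generated Donsker class of sets, stable under contractions, and the window shrinks monotonically while its expected number of observations increases faster than $\log\log n$. The proof rests on a stopping-time inequality and a second-order expansion of a Laplace transform. The only result quoted from empirical process theory is the equicontinuity criterion for Donsker classes. The same argument gives the joint law at finitely many distinct points.

*Key words and phrases.* Local empirical processes, functional laws of the iterated logarithm, Donsker classes, stopping times.

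## 1. Introduction and outline of the argument

Let $U_1,U_2,\dots$ be an i.i.d. sample from the uniform law on $[0,1]^d$, $d\ge1$, and let $\lambda$ be Lebesgue measure. For Borel sets $B\subseteq[0,1]^d$, write
$$\alpha_n(B)=n^{-1/2}\sum_{i=1}^n\{\mathbf 1_B(U_i)-\lambda(B)\}.$$
Fix a point $\mathbf t\in[0,1]^d$, a cube $Q=\mathbf a+[0,1]^d$ and a class $\mathbb C$ of Borel subsets of $Q$. Given constants $k(n)>0$, put $h_n=k(n)/n$. The *local empirical process at* $\mathbf t$ is
$$\Theta_n(C)=k(n)^{-1/2}\sum_{i=1}^n\big\{\mathbf 1(U_i\in\mathbf t+h_n^{1/d}C)-h_n\lambda(C)\big\},\qquad C\in\mathbb C.\tag{1.1}$$
We view $\Theta_n$ as an element of the space $B(\mathbb C)$ of bounded functions on $\mathbb C$, with the supremum norm $\|\cdot\|$. Set
$$L_n=\log\log\max(n,e^e),\qquad w_n=(2L_n)^{-1/2}\Theta_n.$$
The assumptions on the class are as follows.

- **(C.1)** $\mathbf t+h^{1/d}Q\subseteq[0,1]^d$ for all small $h>0$.
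- **(C.2)** $\mathbb C$ is *countably generated*: it has a countable subclass such that every $\mathbf 1_C$, $C\in\mathbb C$, is the pointwise limit of a sequence of indicators of sets in that subclass.
- **(C.3)** $\mathbb C-\mathbf a$ is a Donsker class for the uniform law on $[0,1]^d$.
- **(C.4)** $sC\in\mathbb C$ whenever $C\in\mathbb C$ and $\frac12\le s\le1$.

The assumptions on the constants are as follows.

- **(K.1)** $0<k(n)\le n$, $k(n)\uparrow\infty$ and $h_n\downarrow0$.
- **(K.2)** $k(n)/L_n\to\infty$.

The limit set will be
$$\mathbb S(\mathbb C)=\Big\{C\mapsto\int_C\phi\,d\lambda\ :\ \int_{\mathbb R^d}\phi^2\,d\lambda\le1\Big\}.\tag{1.2}$$
The case of intervals was settled first, by means of a strong invariance principle.

**THEOREM A** [Mason (1988)]. *Let $d=1$, $\mathbf t=0$ and $\mathbb C=\{[0,s]:0\le s\le1\}$. If (K.1) and (K.2) hold, then with probability 1 the sequence $\{w_n\}$ is relatively compact in $B(\mathbb C)$ and its limit set is $\mathbb S(\mathbb C)$.*

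Our first aim is a short proof of the following extension, which is the main theorem of Deheuvels and Mason (1994).

**THEOREM 1.1.** *If (C.1)–(C.4), (K.1) and (K.2) hold, then with probability 1 the sequence $\{w_n\}$ is relatively compact in $B(\mathbb C)$ and its limit set is $\mathbb S(\mathbb C)$.*

Deheuvels and Mason also assume that $\mathbf t+C\subseteq[0,1]^d$ for all $C\in\mathbb C$, and impose a condition (C.5) on disjoint refinements of finite subfamilies of $\mathbb C$. Neither is needed here.

Our second aim is to obtain their joint law from the same argument. Let $\mathbf t_1,\dots,\mathbf t_N$ be distinct points of $[0,1]^d$, each with its own cube $Q_j$, class $\mathbb C_j$ and constants $k_j(n)$. Let $w_{n,j}$ be the corresponding version of $w_n$. Let $\mathbb C_0$ be a class of Borel subsets of $Q_0=[0,1]^d$, and put $w_{n,0}=(2L_n)^{-1/2}\alpha_n$ on $\mathbb C_0$.

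**THEOREM 1.2.** *Suppose that $\mathbb C_0$ satisfies (C.2) and (C.3), with $\mathbf a=\mathbf 0$, and that the assumptions of Theorem 1.1 hold for each $j=1,\dots,N$. Then with probability 1 the sequence $\{(w_{n,0},\dots,w_{n,N})\}$ is relatively compact in $\prod_{j=0}^NB(\mathbb C_j)$, and its limit set consists of all $(f_0,\dots,f_N)$ of the form*
$$f_j(C)=\int_C\phi_j\,d\lambda,\qquad\text{with}\quad\int_{[0,1]^d}\phi_0\,d\lambda=0,\quad\sum_{j=0}^N\int_{\mathbb R^d}\phi_j^2\,d\lambda\le1.\tag{1.3}$$

The original proof of Theorem 1.1 passes through nine lemmas. It controls oscillations by symmetrization, an exponential inequality adapted from Kuelbs and Dudley (1980), and desymmetrization. It treats finite-dimensional marginals by Poissonization and Stirling's formula. The proof of Theorem 1.2 is given there in outline.

Later work uses more powerful theory to reach more general settings, which we do not try to cover. Einmahl and Mason (1997) deduce a compact law for local processes indexed by functions from a strong Gaussian approximation. Arcones (1997) develops criteria of Ledoux–Talagrand type for triangular arrays. For the analogous law uniform in $\mathbf t$, Mason (2004) combines Poissonization, Talagrand's inequality, Gaussian approximation and functional large deviations.

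We use none of these tools. Three observations take their place.

1. Cut the sample into about $L_n$ blocks. By (K.2), each block still puts many points in the window, so the Donsker property bounds its oscillation with probability close to 1. A stopping-time argument turns this into an exponential bound for the whole sample.
2. Shrinking the window acts on $B(\mathbb C)$ as a contraction which maps $\mathbb S(\mathbb C)$ into itself. The window can therefore be held fixed between terms of a geometric sequence, with no error to estimate.
3. A single expansion of the Laplace transform supplies both the upper and the lower finite-dimensional bounds.

The individual devices are classical. The stopping times go back to Kahane (1968) and Hoffmann-Jørgensen (1974); see Hitczenko and Montgomery-Smith (2001), Section 3, for their iterated use. Blocking is used to pass from weak convergence to exponential bounds by Kuelbs and Dudley (1980) and de Acosta (1983). Conditioning on the number of points in the window, and using (C.4) to compare windows, are taken from Deheuvels and Mason (1994). The reductions to finitely many sets and directions follow Kuelbs and Dudley (1980) and Finkelstein (1971). The lower bound is Cramér's exponential tilting, as in the proof of the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Section 2.3]. Our contribution is the way in which they are combined.

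Theorem 1.1 is proved in Section 2, and Theorem 1.2 in Section 3.

## 2. A direct proof of the Strassen-type law

### 2.1. Notation and preliminary facts

The assumptions of Theorem 1.1 are in force throughout this section. Put $Y_{n,i}=h_n^{-1/d}(U_i-\mathbf t)$. We consider only $n$ so large that (C.1) applies to $h_n$. Then
$$P(Y_{n,i}\in B)=h_n\lambda(B)\qquad\text{for Borel }B\subseteq Q.\tag{2.1}$$
Functions on $Q$ are extended by 0 outside $Q$. For bounded Borel $g$ on $Q$, set
$$Z_{n,m}(g)=\frac1{\beta_n}\sum_{i=1}^m\Big\{g(Y_{n,i})-h_n\int g\,d\lambda\Big\},\qquad\beta_n=(2k(n)L_n)^{1/2}.$$
Thus $n$ determines the window and $m$ is the sample size. We also write $Z_{n,m}$ for the element $C\mapsto Z_{n,m}(\mathbf 1_C)$ of $B(\mathbb C)$, so that $w_n=Z_{n,n}$.

Let $d_\lambda(C,D)=\lambda(C\triangle D)$, and define the seminorms
$$\|f\|_\delta=\sup\{|f(C)-f(D)|:C,D\in\mathbb C,\ d_\lambda(C,D)<\delta\}.$$
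When $f$ is a finite signed measure, dominated convergence allows the supremum to be restricted to the countable subclass in (C.2). Hence all seminorms whose distributions occur below are Borel functions of the sample.

By a *$\delta$-net* we mean a finite $\mathbb F\subseteq\mathbb C$ such that each $C\in\mathbb C$ is at $d_\lambda$-distance less than $\delta$ from a member of $\mathbb F$. The Donsker property enters only through its standard characterization.

**FACT 1** [Dudley (1978), Theorem 1.2]. *Under (C.2) and (C.3), $\mathbb C$ has a $\delta$-net for every $\delta>0$, and for every $\eta>0$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\big(\|\alpha_n(\cdot-\mathbf a)\|_\delta>\eta\big)=0.$$

Let $H=L^2(Q,\lambda)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_2$. Put $I\phi(C)=\langle\phi,\mathbf 1_C\rangle$, so that $\mathbb S:=\mathbb S(\mathbb C)$ is the image under $I$ of the unit ball of $H$. The Cauchy–Schwarz inequality gives
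$$\|I\phi\|\le|\phi|_2,\qquad\|I\phi\|_\delta\le\delta^{1/2}|\phi|_2.\tag{2.2}$$
Consequently, for any $\delta$-net $\mathbb F$, any $f\in B(\mathbb C)$ and any $\phi\in H$,
$$\|f-I\phi\|\le\|f\|_\delta+\max_{C\in\mathbb F}|f(C)-I\phi(C)|+\delta^{1/2}|\phi|_2.\tag{2.3}$$
If $\phi_i\to\phi$ weakly in the unit ball of $H$, then (2.2) and (2.3) show that $\|I\phi_i-I\phi\|\to0$. Since this ball is weakly sequentially compact, $\mathbb S$ is compact.

### 2.2. An exponential bound for the oscillation modulus

**LEMMA 2.1.** *Let $S_j=\xi(U_1)+\dots+\xi(U_j)$, where $\xi$ takes values in a vector space with a seminorm $\|\cdot\|_*$ and $\|\xi\|_*\le c$. Assume that each $\|S_j\|_*$ is a Borel function of $U_1,\dots,U_j$. Let $x>0$, and let $p,q\ge1$ be integers. If $P(\|S_j\|_*>x)\le1/33$ for all $j\le p$, then*
$$P\Big(\max_{j\le pq}\|S_j\|_*>2q(2x+c)\Big)\le8^{-q}.$$

PROOF. We begin with Ottaviani's argument. Let $\sigma$ be the first $j$ with $\|S_j\|_*>2x$. The events $\{\sigma=j,\ \|S_p-S_j\|_*\le x\}$, $j\le p$, are disjoint, and each implies $\|S_p\|_*>x$. By independence, $\frac{32}{33}P(\sigma\le p)\le\frac1{33}$, so $P(\sigma\le p)\le1/32$.

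Now divide time into stages. The first stage lasts $\min(\sigma,p)$ steps. Each later stage is defined by the same rule, applied to the walk restarted at the end of the preceding stage. The durations are i.i.d., and during a stage the walk stays within $2x+c$ of its position at the start of that stage.

If $\|S_j\|_*>2q(2x+c)$ for some $j\le pq$, then the first $2q$ stages end before time $pq$. At least $q$ of them must then last fewer than $p$ steps. This has probability at most $\binom{2q}{q}32^{-q}\le8^{-q}$. □

**LEMMA 2.2.** *For every $\varepsilon>0$ there is a $\delta\in(0,\varepsilon^2]$ such that, for all large $n$,*
$$P\Big(\max_{m\le2n}\|Z_{n,m}\|_\delta>\varepsilon\Big)\le e^{-2L_n}.\tag{2.4}$$

PROOF. Let $\eta=\varepsilon/9$. By Fact 1, choose $\delta\le\min(\varepsilon^2,\eta/10)$ and $m_0$ such that $P(\|\alpha_m(\cdot-\mathbf a)\|_\delta>\eta)\le1/66$ for $m\ge m_0$. Set
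$$S_j=\beta_nZ_{n,j},\qquad q=\lceil L_n\rceil,\qquad p=\lceil2n/q\rceil,\qquad v=ph_n.$$
By (K.2), $v\sim2k(n)/L_n\to\infty$.

Fix $j\le p$, and let $\nu$ be the number of $i\le j$ with $Y_{n,i}\in Q$. Write
$$S_j(C)=R(C)+(\nu-jh_n)\lambda(C),\qquad R(C)=\sum_{i=1}^j\mathbf 1_C(Y_{n,i})-\nu\lambda(C).$$
Given which of the $Y_{n,i}$ fall in $Q$, these points are independent and uniform on $Q$, by (2.1). Hence, given $\nu$, the process $R$ is distributed as $\nu^{1/2}\alpha_\nu(\cdot-\mathbf a)$. Since also $\|R\|_\delta\le2\nu$, we get
$$P\big(\|R\|_\delta>\eta\sqrt\nu+2m_0\big)\le1/66.$$
The binomial variable $\nu$ has mean $jh_n\le v$ and variance at most $v$, so Chebyshev's inequality gives $P(|\nu-jh_n|>9\sqrt v)\le1/81$. Thus, outside an event of probability at most $1/33$,
$$\|S_j\|_\delta\le\eta(v+9\sqrt v)^{1/2}+2m_0+9\delta\sqrt v\le2\eta\sqrt v.$$
The last inequality holds for all large $n$ and does not involve $j$.

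Apply Lemma 2.1 to the seminorm $\|\cdot\|_\delta$, with $x=2\eta\sqrt v$ and $c=2$. We have $pq\ge2n$, $8^{-q}\le e^{-2L_n}$ and
$$2q(2x+c)\sim8\eta L_n\big(2k(n)/L_n\big)^{1/2}=\tfrac89\varepsilon\beta_n.$$
This proves (2.4). □

### 2.3. Proof of Theorem 1.1

We need one more computation.

**LEMMA 2.3.** *For each bounded Borel $g$ on $Q$ there are constants $\gamma_n\to|g|_2^2$ such that, for all $m\ge1$ and $y>0$,*
$$E\exp\big(2L_nZ_{n,m}(g)\big)=\exp\big(L_n\gamma_nm/n\big),\tag{2.5}$$
$$P\Big(\max_{j\le m}Z_{n,j}(g)>y\Big)\le\exp\big(-L_n(2y-\gamma_nm/n)\big).\tag{2.6}$$

PROOF. The variable $2L_nZ_{n,m}(g)$ is a sum of $m$ independent copies of
$$\zeta_n=(2L_n/n)^{1/2}(X_n-EX_n),\qquad X_n=h_n^{-1/2}g(Y_{n,1}).$$
By (2.1), $EX_n^2=|g|_2^2$ and $E|X_n|=O(h_n^{1/2})$, so $\operatorname{Var}X_n\to|g|_2^2$. By (K.2), $\zeta_n\to0$ uniformly. Taylor's formula therefore gives
$$\log Ee^{\zeta_n}=\big(\tfrac12+o(1)\big)E\zeta_n^2=\frac{L_n}{n}\big(|g|_2^2+o(1)\big),$$
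which proves (2.5). Doob's maximal inequality for the submartingale $\exp(2L_nZ_{n,j}(g))$, $j\le m$, gives (2.6). □

PROOF OF THEOREM 1.1. Given $\varepsilon\in(0,1)$, take $\delta\le\varepsilon^2$ from Lemma 2.2, and let $\mathbb F$ be a $\delta$-net. Steps 1 and 2 show that $w_n$ approaches $\mathbb S$. Steps 3 and 4 show that every point of $\mathbb S$ is a limit point.

*Step 1.* Let $\rho=1+\varepsilon$ and $n_r=\lfloor\rho^r\rfloor$. Then $L_{n_r}\sim\log r$, and $n_{r+1}\le2n_r$ for large $r$.

Let $V\subseteq H$ be the span of $\{\mathbf 1_C:C\in\mathbb F\}$. Since $V$ has finite dimension, its unit ball contains a finite set $G$ such that
$$|\phi|_2\le\rho\max_{g\in G}\langle\phi,g\rangle\qquad\text{for all }\phi\in V.$$
Take bounded versions of the elements of $G$ and of an orthonormal basis $(e_i)$ of $V$, and put $\phi_{n,m}=\sum_iZ_{n,m}(e_i)e_i$. By linearity and (2.1), almost surely $Z_{n,m}(g)=\langle\phi_{n,m},g\rangle$ for all $g\in G$ and all $g=\mathbf 1_C$ with $C\in\mathbb F$.

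Apply (2.4), and (2.6) with $y=\rho$. Outside an event of probability at most $r^{-2+o(1)}+r^{-\rho+o(1)}$, we have for all $m\le n_{r+1}$
$$\|Z_{n_r,m}\|_\delta\le\varepsilon,\qquad|\phi_{n_r,m}|_2\le\rho\max_{g\in G}Z_{n_r,m}(g)\le\rho^2.$$
By the Borel–Cantelli lemma, this holds almost surely for all large $r$. In that case $I\phi_{n_r,m}$ agrees with $Z_{n_r,m}$ on $\mathbb F$ and, by (2.2), lies within $\rho^2-1$ of $\rho^{-2}I\phi_{n_r,m}\in\mathbb S$. So (2.3) gives
$$\max_{m\le n_{r+1}}\operatorname{dist}(Z_{n_r,m},\mathbb S)\le\varepsilon+\varepsilon\rho^2+(\rho^2-1)\le8\varepsilon.\tag{2.7}$$

*Step 2.* Let $r$ be large and $n_r\le n\le n_{r+1}$. Put $s=(h_n/h_{n_r})^{1/d}$ and $\kappa=\beta_{n_r}/\beta_n$. By (K.1), $\kappa\le1$ and $1\ge s^d\ge n_r/n\ge\frac12$. By (C.4), the formula
$$Tf(C)=\kappa f(sC)$$
defines a linear contraction of $B(\mathbb C)$. Directly from the definitions, $w_n=TZ_{n_r,n}$.

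A change of variables gives $TI\phi=I\psi$, where
$$\psi(u)=\kappa s^d\phi(su)\mathbf 1_Q(u),\qquad|\psi|_2\le\kappa s^{d/2}|\phi|_2\le|\phi|_2.\tag{2.8}$$
Thus $T\mathbb S\subseteq\mathbb S$, and by (2.7),
$$\operatorname{dist}(w_n,\mathbb S)\le\operatorname{dist}(Z_{n_r,n},\mathbb S)\le8\varepsilon.$$
Letting $\varepsilon\downarrow0$ along a sequence, we obtain $\operatorname{dist}(w_n,\mathbb S)\to0$ almost surely. Since $\mathbb S$ is compact, $\{w_n\}$ is almost surely relatively compact, with all its limit points in $\mathbb S$.

*Step 3.* Fix a bounded $\phi\in H$ with $|\phi|_2<1$, and take $\varepsilon$ so small that $|\phi|_2^2+2\varepsilon<1$. We now use $n_r=r!$, for which again $L:=L_{n_r}\sim\log r$, and
$$G=\{\phi\}\cup\{\pm\mathbf 1_C:C\in\mathbb F\}.$$
The increments $W_r=Z_{n_r,n_r}-Z_{n_r,n_{r-1}}$ depend on disjoint parts of the sample. Hence the events
$$A_r=\{W_r(g)\le\langle\phi,g\rangle+\varepsilon\text{ for all }g\in G\}$$
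are independent. Considering $A_r$ and its complement separately, we see that
$$e^{2LW_r(\phi)}\le e^{2L(|\phi|_2^2+\varepsilon)}\mathbf 1_{A_r}+\sum_{g\in G}e^{2L\{W_r(\phi+\varepsilon g)-\varepsilon\langle\phi,g\rangle-\varepsilon^2\}}.\tag{2.9}$$
Since $n_{r-1}/n_r\to0$, (2.5) gives $Ee^{2LW_r(\psi)}=r^{|\psi|_2^2+o(1)}$ for every bounded $\psi$. Each $g\in G$ has $|g|_2\le1$, so
$$|\phi+\varepsilon g|_2^2-2\varepsilon\langle\phi,g\rangle-2\varepsilon^2\le|\phi|_2^2-\varepsilon^2.$$
Taking expectations in (2.9) therefore yields
$$r^{|\phi|_2^2+o(1)}\le r^{2|\phi|_2^2+2\varepsilon+o(1)}P(A_r)+r^{|\phi|_2^2-\varepsilon^2+o(1)}.$$
It follows that $P(A_r)\ge r^{-|\phi|_2^2-2\varepsilon+o(1)}$, so $\sum_rP(A_r)=\infty$. By the second Borel–Cantelli lemma, almost surely infinitely many $A_r$ occur.

*Step 4.* For $g\in G$, apply (2.6) to $g/\varepsilon$ with $y=1$. This gives
$$P\big(Z_{n_r,n_{r-1}}(g)>\varepsilon\big)\le r^{-2+o(1)}.$$
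By (2.4), the same summable bound holds for $P(\|w_{n_r}\|_\delta>\varepsilon)$. Combining these bounds with Step 3, we find that almost surely, for infinitely many $r$,
$$\|w_{n_r}\|_\delta\le\varepsilon,\qquad\max_{C\in\mathbb F}|w_{n_r}(C)-I\phi(C)|\le2\varepsilon.$$
For these $r$, (2.3) gives $\|w_{n_r}-I\phi\|\le4\varepsilon$. Letting $\varepsilon\downarrow0$ along a sequence shows that $I\phi$ is almost surely a limit point of $\{w_n\}$.

Finally, let $\phi$ run through a countable family of bounded functions that is dense in the open unit ball of $H$. By (2.2), the corresponding $I\phi$ are dense in $\mathbb S$. The limit set is closed, so it almost surely contains $\mathbb S$. □

## 3. Application to several points

The four steps above apply to the joint process once $H$ is replaced by a direct sum.

PROOF OF THEOREM 1.2. Put $\mathbf t_0=\mathbf 0$ and $k_0(n)=n$. For $0\le j\le N$, mark the objects of Section 2 built from $(\mathbf t_j,Q_j,k_j)$ with a superscript $(j)$.

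Let $\mathbb C$ be the disjoint union of $\mathbb C_0,\dots,\mathbb C_N$, with members of different classes at infinite distance. Then $B(\mathbb C)=\prod_jB(\mathbb C_j)$, and $\mathbb C$ has a $\delta$-net for every $\delta>0$. Set
$$H=\Big\{g\in\bigoplus_{j=0}^NL^2(Q_j):\int g_0\,d\lambda=0\Big\},\qquad Z_{n,m}(g)=\sum_{j=0}^NZ^{(j)}_{n,m}(g_j),$$
the latter for bounded $g$. The space $H$ is separable, and its bounded elements are dense.

For $C\in\mathbb C_j$, the role of $\mathbf 1_C$ is played by the vector $\chi_C\in H$ whose components other than the $j$th vanish, and whose $j$th component is $\mathbf 1_C$ if $j\ge1$ and $\mathbf 1_C-\lambda(C)\mathbf 1_{Q_0}$ if $j=0$. Since $Z^{(0)}_{n,m}(\mathbf 1_{Q_0})=0$, we have $Z_{n,m}(\chi_C)=Z^{(j)}_{n,m}(\mathbf 1_C)$. Thus $Z_{n,n}=(w_{n,0},\dots,w_{n,N})$ in $B(\mathbb C)$. With $I\phi(C)=\langle\phi,\chi_C\rangle$, the image $\mathbb S$ of the unit ball of $H$ is the set (1.3).

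We check the four ingredients of the proof of Theorem 1.1.

(i) We have $|\chi_C|_2\le1$ and $|\chi_C-\chi_D|_2^2\le d_\lambda(C,D)$. This gives (2.2), (2.3) and the compactness of $\mathbb S$.

(ii) The proof of Lemma 2.2 uses only (2.1), (K.2) and Fact 1, so it applies to every component, including $j=0$. Taking the smallest of the resulting values of $\delta$, we get (2.4) with right side $(N+1)e^{-2L_n}$. The constant factor does not affect summability.

(iii) In the proof of Lemma 2.3, we now have $X_n=\sum_jX_n^{(j)}$, where $X_n^{(j)}=(h_n^{(j)})^{-1/2}g_j(Y_{n,1}^{(j)})$. As before, $\zeta_n\to0$ uniformly and $E(X_n^{(j)})^2=\int g_j^2\,d\lambda$. The variable $X_n^{(0)}=g_0(U_1)$ is bounded and centered, while $E|X_n^{(j)}|\to0$ for $j\ge1$. Hence $EX_n\to0$, and $EX_n^{(0)}X_n^{(j)}\to0$ for $j\ge1$. For distinct $i,j\ge1$, the windows shrink to distinct points, so $X_n^{(i)}X_n^{(j)}=0$ for large $n$. Thus $\operatorname{Var}X_n\to|g|_2^2$, and (2.5) and (2.6) follow.

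(iv) Define the contraction $T$ of Step 2 componentwise, with the constants $s_j$ and $\kappa_j$ determined by $k_j$. By (2.8), passing from $\phi$ to $\psi$ increases the norm of no component. It also preserves the condition $\int\phi_0\,d\lambda=0$, because $s_0=1$. Hence $T\mathbb S\subseteq\mathbb S$.

Steps 1–4 now apply as written, with $\chi_C$ in place of $\mathbf 1_C$. □

## 4. Conclusion

The proof isolates the role of each hypothesis. The Donsker property provides finite nets and a fixed probability bound on a single block. Condition (K.2) ensures that each block puts many points in the window and that the Laplace transform is asymptotically Gaussian. Condition (C.4) and the monotonicity in (K.1) are used only in Step 2, to fill the gaps of a geometric subsequence.

## References

ARCONES, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* **2**, no. 5, 1–39.

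DE ACOSTA, A. (1983). A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab.* **11** 270–276.

DEHEUVELS, P. and MASON, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929. [Correction (1979) **7** 909–911.]

EINMAHL, U. and MASON, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107** 283–311.

FINKELSTEIN, H. (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **42** 607–615.

HITCZENKO, P. and MONTGOMERY-SMITH, S. (2001). Measuring the magnitude of sums of independent random variables. *Ann. Probab.* **29** 447–466.

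HOFFMANN-JØRGENSEN, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

KAHANE, J.-P. (1968). *Some Random Series of Functions*. Heath, Lexington, MA.

KUELBS, J. and DUDLEY, R. M. (1980). Log log laws for empirical measures. *Ann. Probab.* **8** 405–418.

MASON, D. M. (1988). A strong invariance theorem for the tail empirical process. *Ann. Inst. H. Poincaré Probab. Statist.* **24** 491–506.

MASON, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32** 1391–1418.
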